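\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\TV}{TV}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Always-Feasible Private Optimization over Finite Decision Sets:\\ An Optimal Square-Root Law for Fixed Privacy Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

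\begin{document}
\maketitle

\begin{abstract}
A differentially private solver that never violates sensitive constraints must leave a safety margin. We study how large this margin must be when one individual can change all $mn$ constraint coefficients by up to $k$. The solver chooses among $N$ decisions, one of which is always feasible, and the constraints are otherwise arbitrary. Perturbing the coefficients gives a margin that grows like $\sqrt{mn}$, and the exponential mechanism gives one that grows like $\log N$. We prove that, for fixed $\epsilon$ and $\delta>0$, a margin of $O(k\sqrt{\log N\log(emn)})$ suffices. With probability one, the output is feasible and is at least as good as the robust optimum with that margin. A lower bound for integer linear programs shows that this order is optimal in the worst case when $\epsilon\le1$ and $\delta\le1/4$. The upper bound extends to data in any metric space of Markov type~2. The mechanism is not computationally efficient, and its margin grows like $\delta^{-1/2}$ as $\delta\to0$. For $O(1+\epsilon^{-1}\log(1/\delta))$ parties who each hold an estimate of the coefficients accurate to within $k$, we give a margin independent of $\epsilon$ and $\delta$, with accuracy holding with constant probability. We apply the results to policy synthesis with private transition probabilities.
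\end{abstract}

\section{Introduction}
The constraints of a planning problem are often computed from information about people, such as their demands or their routes. A published plan can expose this information. Differential privacy~\cite{dr} limits the exposure by randomizing the plan, but a randomized plan is of little use if it can break a capacity or safety limit.

Privacy and exact feasibility were obtained together in~\cite{munoz} for constraints $Ax\le b$ with $b$ private, and in~\cite{source} with $A$ private. Both works tighten the constraints by a bounded random amount and solve the tightened problem. In effect they solve a robust optimization problem~\cite{robust}, and the cost of privacy is the radius of its uncertainty set. The conclusion of~\cite{source} names nonlinear and stochastic constraints as the next cases to address.

In this paper we ask how small the radius can be when nothing is assumed about the form of the constraints. We also let one individual affect every entry of $A\in\R^{m\times n}$ by up to $k$, as happens when the entries are averages over a common population. Under the single-entry adjacency of~\cite{source}, a radius of $k/\epsilon$ times a logarithm already suffices. Under all-entry adjacency there are two general methods. Gaussian perturbation of $A$ gives a radius of order $k\sqrt{mn}/\epsilon$, up to logarithms. The exponential mechanism~\cite{mt,ad} over $N$ decisions gives order $k\log(N/\delta)/\epsilon$. The first pays for the square root of the length of the input, and the second for the full length of the output.

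We show that, for fixed privacy parameters, it is enough to pay for the square root of the length of the output, times $\sqrt{\log(emn)}$. The reason is as follows. By convex duality, it suffices to protect adjacent pairs on average under an arbitrary weighting. A weighting defines a reversible random walk on the data. We run this walk from $A$ and solve the robust problem where it stops. The privacy loss is bounded by the rate at which the entropy of the solution grows. This entropy cannot exceed $\log N$, so the rate is small at some time of order $\log N$. By then the walk has travelled only about $k\sqrt{\log N\log(emn)}$.

Our contributions, for finite decision sets containing an always-feasible decision, are:
\begin{itemize}
\item We construct a differentially private mechanism for arbitrary constraints whose data lie in a metric space of Markov type~2, and show that it is always feasible (Theorems~\ref{thm:privacy} and~\ref{thm:feasible}).
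\item We prove that its radius is proportional to $\sqrt{\log N}$ (Theorem~\ref{thm:accuracy}). For all-entry adjacency, $\epsilon\le1$ and $\delta\le1/4$, this radius is worst-case optimal within a factor $O(\sqrt{1+\epsilon/\delta})$ (Theorem~\ref{thm:lower}).
\item We treat stochastic constraints estimated by several parties, where $\delta$ can be made arbitrarily small by using logarithmically many parties (Theorem~\ref{thm:reports}).
\item We apply the mechanism to constrained Markov decision processes with private dynamics (Section~\ref{sec:cmdp}).
\end{itemize}
These results concern what is achievable, and we do not give a polynomial-time implementation. For a single matrix, the improvement over the exponential mechanism requires $\delta$ to be larger than about $\epsilon\log(emn)/\log N$. This covers constant values of $\delta$, as used in~\cite{source,followup}, on problems with $\log N\gg\log(emn)$. It does not cover cryptographically small values.

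\subsection{Related Work}
Private linear programming was introduced in~\cite{hsu}, which includes all-entry adjacency but permits constraint violations. Later work such as~\cite{ene} studies a different model, in which each individual owns one constraint and some constraints are dropped. The always-feasible methods of~\cite{munoz,source,followup} perturb the input and are analyzed for linear constraints and concave objectives. A square-root dependence on the output length is familiar for tasks that split into many small selections, where it follows from composition~\cite{dr}, and lower bounds for such tasks with small $\delta$ appear in~\cite{su}. We require no such decomposition.

Markov type is due to Ball~\cite{ball}, as is the idea of using duality to turn Lipschitz conditions into a reversible Markov chain. The estimate of Markov type that we use is from~\cite{npss}. Bounding differences of transition probabilities by increments of entropy is a standard device for random walks; see, e.g.,~\cite{bdky}. Our step is to apply it to the entropy of the decision, which is bounded however large the data space is. Theorem~\ref{thm:reports} combines our stability bound with the conversion of stability into privacy by correlated sampling from~\cite{gkm,stable}.

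Our construction also yields random partitions of $N$-point metric spaces. The optimal separation parameter is of order $\log N$ for general metrics~\cite{bartal} and $\sqrt{\log N}$ for Euclidean ones~\cite{ccggp}. For subsets of $L_p$ with $p>2$, bounds of order $\sqrt{\log N}$ were proved in~\cite{nr,kps}, and~\cite{nr} gives $O(p^2\sqrt{\log N})$. Corollary~\ref{cor:sep} gives $O(\sqrt{p\log N})$ and applies to every space of Markov type~2.

\subsection{Notation}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\phi(\X)$ is the set of probability distributions on a finite set $\X$. For $P,Q\in\phi(\X)$, we write $\TV(P,Q)$ for the total variation distance and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. By Cauchy--Schwarz, $\TV\le h$. We set $[z]^+=\max\{z,0\}$.

\section{Background and Problem Formulation}
\subsection{Optimization with Sensitive Constraints}
The sensitive data $A$ belong to a public metric space $(\seta,d)$. The main example is a set of $m\times n$ matrices with the \emph{entrywise metric} $d(A,B)=\max_{i,j}|A_{ij}-B_{ij}|$. We study
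\begin{equation}
\underset{x\in\X}{\operatorname{maximize}}\ \ g(x)\qquad\text{s.t. }\ x\in F(A),\tag{P}\label{eq:P}
\end{equation}
where the objective $g:\X\to\R$ and the map $A\mapsto F(A)\subseteq\X$ are public and arbitrary.

\begin{assumption}\label{ass:finite}
The set $\X$ is finite, with $N=|\X|\ge2$.
\end{assumption}
\begin{assumption}\label{ass:safe}
Some $x_0\in\X$ lies in $F(A)$ for all $A\in\seta$.
\end{assumption}

Assumption~\ref{ass:finite} holds for bounded integer programs and for bounded continuous variables of finite precision. Assumption~\ref{ass:safe} is also made in~\cite{munoz,source}. If no such decision exists, one can add a symbol $x_0$ that means ``abstain'' and give it the lowest objective value.

For $r\ge0$, the robust feasible set and robust value are
\[
F_r(A)=\bigcap_{B:\,d(A,B)\le r}F(B),\qquad v_r(A)=\max_{x\in F_r(A)}g(x).
\]
Thus $v_0(A)$ is the optimal value of~\eqref{eq:P}. For constraints $Ax\le b$ and the entrywise metric on $\R^{m\times n}$, the set $F_r(A)$ is described by $Ax+r\|x\|_1\mathbf 1\le b$. When $x\ge0$, this amounts to adding $r$ to each coefficient, which is the kind of tightening used in~\cite{source}.

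We need one geometric property of the data space.

\begin{definition}[Markov Type; \cite{ball}]\label{def:mt}
The space $(\seta,d)$ has Markov type~2 with constant $\tau$ if, for every stationary reversible Markov chain $(Z_j)$ on a finite set, every map $\iota$ from that set to $\seta$, and every $j\in\mathbb N$,
\[
\E\,d(\iota(Z_j),\iota(Z_0))^2\le\tau^2j\,\E\,d(\iota(Z_1),\iota(Z_0))^2 .
\]
\end{definition}

\begin{assumption}\label{ass:mt}
The space $(\seta,d)$ has Markov type~2 with constant $\tau\ge1$.
\end{assumption}

This property passes to subsets. For the entrywise metric it holds automatically.

\begin{lemma}[\cite{npss}]\label{lem:npss}
For $2\le p<\infty$, the space $L_p$ has Markov type~2 with constant $4\sqrt{p-1}$. Consequently, a product of $M$ Euclidean spaces, with the maximum of the $M$ distances as its metric, has Markov type~2 with constant $10\sqrt{\log(eM)}$.
\end{lemma}

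To obtain the second claim from the first, take $p=2+2\log M$. The $\ell_p$-sum of Euclidean spaces embeds isometrically in $L_p$, and its metric is within a factor $M^{1/p}\le\sqrt e$ of the maximum metric. Hence $\tau^2\le16e(1+2\log M)\le100\log(eM)$. The entrywise metric is the case $M=mn$.

\subsection{Differential Privacy}
\begin{definition}[Adjacency]\label{def:adj}
Given $k>0$, two points $A,B\in\seta$ are adjacent if $d(A,B)\le k$.
\end{definition}

\begin{definition}[Differential Privacy; \cite{dr}]
A mechanism $A\mapsto P_A\in\phi(\X)$ is $(\epsilon,\delta)$-differentially private if $P_A(S)\le e^\epsilon P_B(S)+\delta$ for all adjacent $A,B$ and all $S\subseteq\X$. Equivalently, $\sum_x[P_A(x)-e^\epsilon P_B(x)]^+\le\delta$ for all adjacent $A,B$.
\end{definition}

We call a mechanism \emph{always feasible} if $P_A(F(A))=1$ for every $A\in\seta$. We will verify privacy through the following fact.

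\begin{lemma}\label{lem:hel}
For $\epsilon\ge0$ and $\delta\in(0,1)$, let
\begin{equation}\label{eq:eta}
\eta=\max\Big\{\delta,\sqrt{\delta(1-e^{-\epsilon})}\Big\}.
\end{equation}
If $h(P,Q)\le\eta$, then $\sum_x[P(x)-e^\epsilon Q(x)]^+\le\delta$.
\end{lemma}
\begin{proof}
The sum is at most $\TV(P,Q)\le h(P,Q)$. For $\epsilon>0$ it is also at most $h(P,Q)^2/(1-e^{-\epsilon})$, because
\[
(a-b)^2-(1-e^{-\epsilon})(a^2-e^\epsilon b^2)=e^{-\epsilon}(a-e^\epsilon b)^2\ge0
\]
for $a=\sqrt{P(x)}$ and $b=\sqrt{Q(x)}$.
\end{proof}

\subsection{Problem Statements}
\begin{problem}\label{prob:private}
Construct a differentially private mechanism for~\eqref{eq:P} that uses no structure of $g$ or $F$.
\end{problem}
\begin{problem}\label{prob:feasible}
Show that this mechanism is always feasible.
\end{problem}
\begin{problem}\label{prob:accurate}
Bound, from above and below, the smallest radius $\rho$ at which a private, always-feasible mechanism can attain the value $v_\rho(A)$.
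\end{problem}
\begin{problem}\label{prob:reports}
Extend the guarantees to constraints known only through estimates held by several parties.
\end{problem}

\section{Private Nonlinear Constraints}
This section addresses Problems~\ref{prob:private} and~\ref{prob:feasible}.

\subsection{Implementing Differential Privacy}
Fix $r>0$. For each $B\in\seta$, choose a robust solution
\begin{equation}\label{eq:rule}
f(B)\in\argmax_{x\in F_r(B)}g(x),
\end{equation}
breaking ties by a public order. The decision $f(B)$ is feasible for every $A$ within distance $r$ of $B$. We may therefore randomize among such decisions, provided that the probabilities vary slowly with $A$.

Given any rule $f:\seta\to\X$, let $\X_f$ be its range, and define
\[
D_x(A)=\inf\{d(A,B):f(B)=x\},\qquad x\in\X_f .
\]
Each $D_x$ is $1$-Lipschitz. The next lemma is the core of the paper. It assumes no regularity of $f$.

\begin{lemma}[Smoothing an Arbitrary Rule]\label{lem:smooth}
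Let Assumptions~\ref{ass:finite} and~\ref{ass:mt} hold. For every $f:\seta\to\X$ and $r>0$, there are distributions $Q_A\in\phi(\X_f)$ such that, for all $A,B\in\seta$,
\begin{align}
\sum_xQ_A(x)D_x(A)^2&\le\frac{r^2}{4},\label{eq:near}\\
h(Q_A,Q_B)^2&\le\frac{2\tau^2\log N}{r^2}\,d(A,B)^2.\label{eq:lip}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:smooth}.
\end{proof}

Condition~\eqref{eq:near} controls the distance only on average. To make the control exact, we taper the probabilities to zero:
\begin{equation}\label{eq:taper}
P_A(x)=\frac{Q_A(x)\big([1-D_x(A)/r]^+\big)^2}{\sum_{y}Q_A(y)\big([1-D_y(A)/r]^+\big)^2}.
\end{equation}

\begin{lemma}\label{lem:taper}
In the setting of Lemma~\ref{lem:smooth}, the distributions~\eqref{eq:taper} are well defined. If $P_A(x)>0$, then $x=f(B)$ for some $B$ with $d(A,B)<r$. Moreover, for all $A,B\in\seta$,
\begin{equation}\label{eq:stable}
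h(P_A,P_B)\le6\tau\sqrt{\log N}\;\frac{d(A,B)}{r}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:taper}.
\end{proof}

Algorithm~\ref{alg} collects these steps.

\begin{algorithm}
\caption{Always-Feasible Private Optimization}\label{alg}
\textbf{Inputs}: Problem~\eqref{eq:P}, data $A$, and $\epsilon,\delta,k,\tau$\;
Set $r=6\tau k\sqrt{\log N}/\eta$, with $\eta$ from~\eqref{eq:eta}\;
Define the rule $f$ by~\eqref{eq:rule}\;
Fix a family $(Q_B)_{B\in\seta}$ satisfying~\eqref{eq:near}--\eqref{eq:lip}\;
Form $P_A$ by~\eqref{eq:taper}\;
\textbf{Output}: $\tilde x\sim P_A$\;
\end{algorithm}

\begin{remark}
Lines 2--4 do not use the sensitive data. When $\seta$ is finite, line~4 is a convex feasibility problem in at most $N|\seta|$ variables, a number that is typically exponential in the problem size. When $\seta$ is infinite, we obtain the family by compactness.
\end{remark}

\subsection{Characterizing Privacy}
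\begin{theorem}[Solution to Problem~\ref{prob:private}]\label{thm:privacy}
Let $k>0$, $\epsilon\ge0$ and $\delta\in(0,1)$, and let Assumptions~\ref{ass:finite}--\ref{ass:mt} hold. Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private for the adjacency in Definition~\ref{def:adj}.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{theorem}[Solution to Problem~\ref{prob:feasible}]\label{thm:feasible}
Under the hypotheses of Theorem~\ref{thm:privacy}, Algorithm~\ref{alg} is always feasible.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

Because~\eqref{eq:stable} holds at all distances and for every rule, it also has a purely geometric consequence.

\begin{corollary}[Random Partitions]\label{cor:sep}
Let $(\seta,d)$ have $N\ge2$ points and satisfy Assumption~\ref{ass:mt}. For every $\Delta>0$, there is a random partition of $\seta$ into sets of diameter at most $\Delta$ that separates any two points $A,B$ with probability at most $24\tau\sqrt{\log N}\,d(A,B)/\Delta$. For subsets of $L_p$ with $2\le p<\infty$, the coefficient of $d(A,B)/\Delta$ can be taken to be $96\sqrt{(p-1)\log N}$.
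\end{corollary}
\begin{proof}
See Appendix~\ref{pf:reports}.
\end{proof}

\section{Solution Accuracy}
We now turn to Problems~\ref{prob:accurate} and~\ref{prob:reports}.

\begin{theorem}[Solution to Problem~\ref{prob:accurate}: Upper Bound]\label{thm:accuracy}
Under the hypotheses of Theorem~\ref{thm:privacy}, for every $A\in\seta$, the output of Algorithm~\ref{alg} satisfies $g(\tilde x)\ge v_\rho(A)$ with probability one, where $\rho=12\tau k\sqrt{\log N}/\eta$. For the entrywise metric on any set of $m\times n$ matrices, one can take
\begin{equation}\label{eq:radius}
\rho=\frac{120\,k\sqrt{\log N\,\log(emn)}}{\max\big\{\delta,\sqrt{\delta(1-e^{-\epsilon})}\big\}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The loss from privacy on each instance is thus at most $v_0(A)-v_\rho(A)$, the loss from robustness on that instance. For example, suppose that a decision selects at most $s$ of $n$ projects, subject to any constraints determined by $\mathrm{poly}(n)$ private coefficients. For fixed $\epsilon$ and $\delta$, the radius is $O(k\sqrt s\log n)$. The exponential mechanism gives $O(ks\log n)$, and input perturbation gives a radius polynomial in $n$.

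For the lower bound, let $\X$ consist of the zero matrix and the matrices in $\{0,1\}^{m\times n}$ with exactly one $1$ in each row, so that $N=n^m+1$. Give $\seta=\R^{m\times n}$ the entrywise metric, and consider the integer linear program
\begin{equation}
\underset{x\in\X}{\operatorname{maximize}}\ \sum_{i,j}x_{ij}\quad\text{s.t. }\sum_jA_{ij}x_{ij}\le0,\ \ i\in[m].\tag{IP}\label{eq:IP}
\end{equation}
Assumption~\ref{ass:safe} holds with $x_0=0$.

\begin{theorem}[Solution to Problem~\ref{prob:accurate}: Lower Bound]\label{thm:lower}
Let $n\ge m\ge288$, $k>0$, $\epsilon\in[0,1]$ and $\delta\in(0,\frac14]$. Suppose that an always-feasible, $(\epsilon,\delta)$-differentially private mechanism for~\eqref{eq:IP} attains a value of at least $v_\rho(A)$ with probability at least $\frac12$, for every $A$. Then, for a universal constant $c>0$,
\[
\rho\ge\frac{c\,k\sqrt{\log N\,\log(emn)}}{\epsilon+\delta}.
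\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

The ratio between~\eqref{eq:radius} and this bound is $O(\sqrt{1+\epsilon/\delta})$. Within the range of Theorem~\ref{thm:lower}, the two therefore match up to a constant when $\epsilon$ and $\delta$ are fixed, and also whenever $\epsilon\le\delta$. We do not determine the optimal radius when $\delta\ll\epsilon$.

A small $\delta$ is inexpensive when the constraints are estimated several times. Suppose that $U$ parties hold reports $A_1,\dots,A_U\in\seta$ of an unknown $A$. Call two lists of reports adjacent if they differ in one report, which may change arbitrarily. In this model $k$ denotes the accuracy of the reports.

\begin{theorem}[Solution to Problem~\ref{prob:reports}]\label{thm:reports}
Let Assumptions~\ref{ass:finite}--\ref{ass:mt} hold, let $k,\epsilon>0$, $\delta\in(0,\frac12)$ and $\beta\in(0,1)$, and let
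\[
U>4+\frac8\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big).
\]
There is a mechanism that is $(\epsilon,\delta)$-differentially private on all lists of $U$ reports and whose output $\tilde x$ has the following properties for every $A\in\seta$.
\begin{enumerate}
\item If at least half of the reports are within distance $k$ of $A$, then $\tilde x\in F(A)$ with probability one.
\item If all reports are within distance $k$ of $A$, then $g(\tilde x)\ge v_\rho(A)$ with probability at least $1-\beta$, where $\rho=k+96\tau k\sqrt{\log N}/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:reports}.
\end{proof}

\begin{remark}[Stochastic Constraints]
Let $A$ be the mean of a random matrix with entries in $[0,1]$, and let each party report the average of $s$ independent samples. By Hoeffding's inequality, with probability at least $1-\beta$, all reports are within $k=\sqrt{\log(2mnU/\beta)/(2s)}$ of $A$. On this event both conclusions of Theorem~\ref{thm:reports} apply. For fixed $\beta$, a radius $\rho$ is reached with $s=O(1+\rho^{-2}\log N\log^2(mnU))$ samples per party. The whole sample of each party is protected, and the number of parties does not depend on $N$, $m$ or $n$.
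\end{remark}

\section{Application to Policy Synthesis}\label{sec:cmdp}
Consider a discounted constrained Markov decision process~\cite{altman} with $p$ states and $q$ actions. In~\cite{source}, the hazard costs are private and the transition probabilities are public. The transition probabilities enter the usual linear program through equality constraints, which cannot be tightened. Our results allow both to be private.

Let $\seta$ be any set of models $A=(\mathcal T,c)$, where $\mathcal T(s,\alpha)$ is the distribution of the next state and $c(s,\alpha)$ is the hazard cost. Define
\[
d(A,A')=\max_{s,\alpha}\Big(h(\mathcal T,\mathcal T')^2+|c-c'|^2\Big)^{1/2},
\]
with all terms evaluated at $(s,\alpha)$. Adjacent models may then differ at every state-action pair. Lemma~\ref{lem:npss} gives $\tau=10\sqrt{\log(epq)}$.

A decision is either abstention or a pair $(\pi,\nu)$. Here $\pi$ belongs to a finite class $\Pi$ of policies, and $\nu$ belongs to a finite grid $\mathcal G$ of values. The pair is feasible for $A$ if, in the model $A$, the expected discounted hazard of $\pi$ is within the budget and its expected discounted reward is at least $\nu$. We set $g(\pi,\nu)=\nu$, and we have $N=|\Pi||\mathcal G|+1$. Feasibility is in general a nonconvex condition on $\mathcal T$.

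By Theorems~\ref{thm:privacy}--\ref{thm:accuracy}, any pair released by Algorithm~\ref{alg} consists of a policy that is safe in the true model and a correct lower bound on its reward. Moreover, suppose that some policy in $\Pi$ is safe and earns at least $\nu^*\in\mathcal G$ in all models within distance
\[
\rho=\frac{120\,k}{\eta}\sqrt{\log N\,\log(epq)}
\]
of the true one. Then the algorithm does not abstain, and it releases $\nu\ge\nu^*$. For deterministic stationary policies, $\log|\Pi|=p\log q$. With $\mathcal G$, $\epsilon$ and $\delta$ fixed, the radius is then $k\sqrt p$ up to logarithms, although the model has about $p^2q$ private parameters.

\section{Conclusion}
For fixed privacy parameters, choosing among $N$ decisions privately and without violating constraints requires a robustness radius of only $O(k\sqrt{\log N\log(emn)})$, provided that one decision is always feasible. No convexity is needed, and for $\epsilon\le1$ and $\delta\le1/4$ this order cannot be improved in general. We leave open whether the factor $\delta^{-1/2}$ in~\eqref{eq:radius} can be replaced by a power of $\log(1/\delta)$, and for which problem classes the same radius can be attained in polynomial time.

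\appendix
\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}
\emph{Step 1: Reduction to finite sets.}
The product space $\phi(\X_f)^{\seta}$ is compact. Each instance of~\eqref{eq:near} or~\eqref{eq:lip} is a closed condition on at most two of its coordinates. It therefore suffices to satisfy the conditions for all $A,B$ in an arbitrary finite set $V\subseteq\seta$. The functions $D_x$ remain those defined on all of $\seta$. If $V=\{A\}$, the point mass at $f(A)$ works, so let $|V|\ge2$.

\emph{Step 2: Duality.}
Put $T=r^2/(4\tau^2)$. For $Q\in\phi(\X_f)^V$ and distinct $A,B\in V$, define
\begin{align*}
\Phi_A(Q)&=\frac1{\tau^2T}\sum_xQ_A(x)D_x(A)^2,\\
\Phi_{AB}(Q)&=\frac{2T}{\log N}\cdot\frac{h(Q_A,Q_B)^2}{d(A,B)^2}.
\end{align*}
Conditions~\eqref{eq:near} and~\eqref{eq:lip} say that all these functions are at most~$1$. They are continuous and convex, since $h(P,P')^2=2-2\sum_x\sqrt{P(x)P'(x)}$ and the geometric mean is concave.

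Consider nonnegative weights $\mu(A)$ on points and $w(A,B)$ on ordered pairs of distinct points, with total masses satisfying $|\mu|+|w|=1$. By the minimax theorem, it suffices to find, for each choice of weights, a $Q$ with
\begin{equation}\label{eq:dual}
\sum_A\mu(A)\Phi_A(Q)+\sum_{A\ne B}w(A,B)\Phi_{AB}(Q)\le1.
\end{equation}
The minimum over $Q$ of the left side is continuous in the weights, so we may take all weights to be positive. Since $\Phi_{AB}=\Phi_{BA}$, we may take $w$ to be symmetric.

\emph{Step 3: A reversible walk.}
Set $\kappa(A,B)=w(A,B)/d(A,B)^2$. For $u:V\to\R$, let
\[
(\mathcal Lu)(A)=\frac1{\mu(A)}\sum_{B\ne A}\kappa(A,B)\big(u(B)-u(A)\big).
\]
This is the generator of an irreducible continuous-time chain that is reversible with respect to $\mu$. Write $K_t=e^{t\mathcal L}$, and let
\[
Q^t_A(x)=\sum_{B\in V:\,f(B)=x}K_t(A,B).
\]
For each $x$, the function $A\mapsto Q_A^t(x)$ solves $\partial_tu=\mathcal Lu$. For $t>0$ it is strictly positive if $x\in f(V)$, and it is identically zero otherwise.

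\emph{Step 4: The walk does not travel far.}
For a sufficiently large $\Lambda$, the matrix $K=I+\mathcal L/\Lambda$ is stochastic and reversible, with $\mu(A)K(A,B)=\kappa(A,B)/\Lambda$ for $A\ne B$. Apply Definition~\ref{def:mt} with stationary distribution $\mu/|\mu|$ and multiply by $|\mu|$. This gives
\[
\sum_{A,B}\mu(A)K^j(A,B)\,d(A,B)^2\le\tau^2j\,\frac{|w|}{\Lambda}.
\]
The matrix $K_t$ is the average of $K^j$ over a Poisson variable $j$ of mean $\Lambda t$. The same sum with $K_t$ in place of $K^j$ is therefore at most $\tau^2t|w|$. Since $D_{f(B)}(A)\le d(A,B)$, we obtain
\begin{equation}\label{eq:first}
\sum_A\mu(A)\Phi_A(Q^t)\le|w|\qquad\text{for all }t\in[0,T].
\end{equation}

\emph{Step 5: The entropy cannot keep growing.}
Define
\[
H(t)=-\sum_A\mu(A)\sum_{x\in f(V)}Q^t_A(x)\log Q^t_A(x).
\]
This function is continuous on $[0,T]$, is differentiable for $t>0$, and takes values in $[0,|\mu|\log N]$. By the mean value theorem, some $t\in(0,T)$ has $H'(t)\le|\mu|\log N/T$.

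For $u,u':V\to\R$, the symmetry of $\kappa$ gives
\begin{multline*}
-\sum_A\mu(A)(\mathcal Lu)(A)\,u'(A)\\=\frac12\sum_{A\ne B}\kappa(A,B)\big(u(A)-u(B)\big)\big(u'(A)-u'(B)\big).
\end{multline*}
Take $u(A)=Q^t_A(x)$ and $u'=1+\log u$, and sum over $x\in f(V)$. The left side becomes $H'(t)$. For $a\ge b>0$, Cauchy--Schwarz applied to $\int_b^az^{-1/2}dz$ gives
\[
(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2 .
\]
It follows that
\[
2\sum_{A\ne B}\kappa(A,B)\,h(Q^t_A,Q^t_B)^2\le H'(t)\le\frac{|\mu|\log N}{T},
\]
which is the inequality
\begin{equation}\label{eq:second}
\sum_{A\ne B}w(A,B)\Phi_{AB}(Q^t)\le|\mu|.
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} proves~\eqref{eq:dual} for $Q=Q^t$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:taper}}\label{pf:taper}
Let $\psi_A(x)=[1-D_x(A)/r]^+$ and $u_A(x)=\psi_A(x)\sqrt{Q_A(x)}$. Since $0\le1-\psi_A(x)\le D_x(A)/r$, condition~\eqref{eq:near} gives $\|\sqrt{Q_A}-u_A\|_2\le\frac12$. Hence $\|u_A\|_2\ge\frac12$, so $P_A$ is well defined and $\sqrt{P_A}=u_A/\|u_A\|_2$. If $P_A(x)>0$, then $D_x(A)<r$, which proves the claim about the support.

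We have $0\le\psi_A\le1$ and $|\psi_A(x)-\psi_B(x)|\le d(A,B)/r$. By~\eqref{eq:lip},
\begin{align*}
\|u_A-u_B\|_2&\le h(Q_A,Q_B)+\big\|(\psi_A-\psi_B)\sqrt{Q_B}\big\|_2\\
&\le\big(\tau\sqrt{2\log N}+1\big)\,d(A,B)/r.
\end{align*}
Expanding the squares shows that
\begin{multline*}
\|u_A-u_B\|_2^2=\big(\|u_A\|_2-\|u_B\|_2\big)^2\\+\|u_A\|_2\|u_B\|_2\,h(P_A,P_B)^2,
\end{multline*}
so $h(P_A,P_B)\le2\|u_A-u_B\|_2$. Finally, $2(\tau\sqrt{2\log N}+1)\le6\tau\sqrt{\log N}$ because $\tau\ge1$ and $N\ge2$.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:privacy}, \ref{thm:feasible} and~\ref{thm:accuracy}}\label{pf:main}
The rule~\eqref{eq:rule} is well defined because $x_0\in F_r(B)$ for every $B$. If $A$ and $B$ are adjacent, then~\eqref{eq:stable} and the choice of $r$ give $h(P_A,P_B)\le\eta$. Lemma~\ref{lem:hel} now proves Theorem~\ref{thm:privacy}.

By Lemma~\ref{lem:taper}, every possible output has the form $\tilde x=f(B)$ with $d(A,B)<r$. Then $\tilde x\in F_r(B)\subseteq F(A)$, which proves Theorem~\ref{thm:feasible}.

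The ball of radius $r$ around $B$ lies in the ball of radius $2r$ around $A$, so $F_{2r}(A)\subseteq F_r(B)$. Therefore $g(\tilde x)=v_r(B)\ge v_{2r}(A)$. This proves the first claim of Theorem~\ref{thm:accuracy}, and~\eqref{eq:radius} follows from Lemma~\ref{lem:npss} with $M=mn$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Let $P_A$ denote the output distribution of the mechanism, and set
\[
L=\max\Big\{1,\Big\lfloor\frac1{10(\epsilon+\delta)}\Big\rfloor\Big\}\ge\frac1{20(\epsilon+\delta)}.
\]
Two matrices at distance at most $Lk$ are joined by $L$ adjacent steps. Iterating the privacy inequality gives it with parameters $L\epsilon\le1$ and $Le^{(L-1)\epsilon}\delta\le\frac14$. Thus, whenever $d(A,A')\le Lk$,
\begin{align}
\sum_{x\ne0}\sqrt{P_A(x)P_{A'}(x)}&\ge\frac1e\sum_{x\ne0}\min\{P_A(x),eP_{A'}(x)\}\notag\\
&\ge\frac1e\Big(P_A(\X\setminus\{0\})-\frac14\Big).\label{eq:overlap}
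\end{align}

Put $b=\lfloor(\log n)/5\rfloor\ge1$, $w=\lfloor m/288\rfloor\ge1$, $s=bw$ and $\theta=b\sqrt w/4$. Suppose, for a contradiction, that $\rho\le Lk\theta/2$. Let $\sigma=(\sigma_{ijl})$ be uniform on $\{\pm1\}^{m\times n\times s}$, and define
\[
Z_{ij}=\sum_{l=1}^s\sigma_{ijl},\qquad A_{ij}=\frac{Lk}{2}(Z_{ij}+\theta).
\]
Obtain $\sigma'$ from $\sigma$ as follows: independently for each $(i,j)$, choose $l\in[s]$ uniformly and resample $\sigma_{ijl}$. The corresponding matrix $A'$ satisfies $d(A,A')\le Lk$. We bound the expectation of the left side of~\eqref{eq:overlap} in two ways.

\emph{Lower estimate.}
A sum $S$ of $w$ independent signs has $\E S^2=w$ and $\E S^4\le3w^2$. The Paley--Zygmund inequality and symmetry give $\Prob[S\le-\sqrt w/2]\ge3/32\ge e^{-5/2}$. Splitting $Z_{ij}$ into $b$ such sums yields
\[
\Prob[Z_{ij}\le-2\theta]\ge e^{-5b/2}\ge n^{-1/2}.
\]
Hence, with probability at least $1-me^{-\sqrt n}\ge0.9$, every row of $A$ has an entry that is at most $-Lk\theta/2\le-\rho$. On this event $v_\rho(A)=m$, so the output is nonzero with probability at least $\frac12$. By~\eqref{eq:overlap},
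\begin{equation}\label{eq:low}
\E\sum_{x\ne0}\sqrt{P_A(x)P_{A'}(x)}\ge\frac{0.45-0.25}{e}>0.07.
\end{equation}

\emph{Upper estimate.}
Fix $x\ne0$, and let $u(\sigma)=\sqrt{P_A(x)}$. Because the mechanism is always feasible, $u$ vanishes unless $Z_{ij}\le-\theta$ at each of the $m$ entries selected by $x$. By Hoeffding's inequality, the support of $u$ has probability
\[
\gamma\le e^{-m\theta^2/(2s)}=e^{-mb/32}.
\]
For a set $J$ of indices $(i,j,l)$, let $J_{ij}$ be its part in entry $(i,j)$. The Walsh character of $J$ is an eigenfunction of the transition $\sigma\to\sigma'$, with eigenvalue
\[
\prod_{i,j}\big(1-|J_{ij}|/s\big)\le\lambda^{|J|},\qquad\lambda=e^{-1/s}.
\]
The Bonami--Beckner hypercontractive inequality~\cite{odonnell} states that $\sum_J\lambda^{|J|}\hat u(J)^2\le(\E|u|^{1+\lambda})^{2/(1+\lambda)}$ for $\lambda\in[0,1]$, where $\hat u(J)$ are the Walsh coefficients. Together with H\"older's inequality, it gives
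\[
\E[u(\sigma)u(\sigma')]\le\gamma^{(1-\lambda)/(1+\lambda)}\,\E[u^2].
\]
Here $(1-\lambda)/(1+\lambda)=\tanh(1/(2s))\ge1/(3s)$, so the factor in front of $\E[u^2]$ is at most $e^{-m/(96w)}\le e^{-3}$. Summing over $x\ne0$ bounds the left side of~\eqref{eq:low} by $e^{-3}<0.05$, which is a contradiction.

Therefore $\rho>Lkb\sqrt w/8$. The theorem follows from $b\ge(\log n)/10$, $w\ge m/576$, $\log N\le2m\log n$ and $\log(emn)\le3\log n$.\hfill$\square$

\subsection{Proofs of Corollary~\ref{cor:sep} and Theorem~\ref{thm:reports}}\label{pf:reports}
We use a standard form of correlated sampling. Let $(E_x)_{x\in\X}$ be independent standard exponential variables, and for $P\in\phi(\X)$ put $\xi(P)=\argmin_xE_x/P(x)$. Then $\xi(P)\sim P$. If $P(x)$ and $Q(x)$ are positive, then
\begin{align*}
\Prob[\xi(P)=\xi(Q)=x]&=\bigg(\sum_y\max\Big\{\frac{P(y)}{P(x)},\frac{Q(y)}{Q(x)}\Big\}\bigg)^{-1}\\
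&\ge\frac{\min\{P(x),Q(x)\}}{1+\TV(P,Q)}.
\end{align*}
Summing over $x$ gives $\Prob[\xi(P)\ne\xi(Q)]\le2\TV(P,Q)$. For the distributions of Lemma~\ref{lem:taper}, this implies
\begin{equation}\label{eq:couple}
\Prob[\xi(P_A)\ne\xi(P_B)]\le12\tau\sqrt{\log N}\,d(A,B)/r.
\end{equation}

\emph{Corollary~\ref{cor:sep}.}
Apply Lemma~\ref{lem:taper} with $\X=\seta$, $f$ the identity, and $r=\Delta/2$. Group the points $A$ by the value of $\xi(P_A)$. Each group lies within distance $r$ of that value, so its diameter is at most $\Delta$. The separation probability is given by~\eqref{eq:couple}, and the claim for $L_p$ follows from Lemma~\ref{lem:npss}.\hfill$\square$

\emph{Theorem~\ref{thm:reports}.}
Set $r=48\tau k\sqrt{\log N}/\beta$. Let $f(B)$ maximize $g$ over $F_{r+k}(B)$, and apply Lemma~\ref{lem:taper} to this $f$ and $r$. Let
\[
\zeta=\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),
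\]
and let $W$ have density proportional to $e^{-\epsilon|z|}$ on $[-\zeta,\zeta]$. Adding $W$ to a quantity of sensitivity one is $(\epsilon,\delta)$-differentially private~\cite{geng}.

The mechanism draws $(E_x)$ once and assigns party $i$ the vote $\xi(P_{A_i})$. Let $C$ be the largest number of equal votes. If $C+W>U/2+1+\zeta$, the mechanism outputs the most frequent vote, which then has more than $U/2+1$ votes. Otherwise it outputs $x_0$.

For privacy, condition on $(E_x)$ and consider two adjacent lists. They differ in at most one vote, so their values of $C$ differ by at most one. If both values are at most $U/2+1$, then both outputs equal $x_0$. Otherwise the same decision has a strict majority in both lists, and the two outputs are the same function of $C+W$. In either case the privacy inequality holds, and averaging over $(E_x)$ preserves it.

For the first claim, an output other than $x_0$ has a strict majority. It is therefore the vote of some party $i$ with $d(A_i,A)\le k$. That vote equals $f(B)$ for some $B$ with $d(A_i,B)<r$. Hence $d(A,B)\le r+k$ and $f(B)\in F(A)$.

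For the second claim, let $\bar x=\xi(P_A)$. By~\eqref{eq:couple}, each vote differs from $\bar x$ with probability at most $\beta/4$. By Markov's inequality, with probability at least $1-\beta$, at least $3U/4$ votes equal $\bar x$. Since $U>4+8\zeta$, we then have
\[
C+W\ge3U/4-\zeta>U/2+1+\zeta,
\]
and the output is $\bar x$. Finally, $\bar x=f(B)$ for some $B$ with $d(A,B)<r$, so $g(\bar x)=v_{r+k}(B)\ge v_{2r+k}(A)=v_\rho(A)$.\hfill$\square$

\end{document}
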